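\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}

\title{Spike-Softmax: Exact Softmax Optimization\\ under a Shared Perturbation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst case of an attention row can be computed exactly when its scores, or its score--value pairs, vary independently. An $\ell_2$ adversary does not fit this description, because all tokens draw on one budget. We extend exact softmax optimization to shared budgets. For a score box enlarged by a weighted $\ell_p$ ball, $1<p<\infty$, we show that an optimizer lies on one of $K+1$ explicit curves, where $K$ is the number of keys. We compute the optimum in time near-linear in $K$ and polynomial in the score magnitude and the number of accuracy digits. We then let scores and values move together in a Euclidean ball, which is the exact $\ell_2$ certification problem for a head with a fixed query. Its complexity depends on the angle between the score direction and the value direction. The $K+1$ curves suffice for angles of at least $\arcsin(1/3)\approx19.5^\circ$, and the time is near-linear on closed subintervals of $(\arcsin(1/3),\pi)$. The time is polynomial for every fixed positive lower bound on the angle, and the problem is NP-hard at angle zero.
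\end{abstract}

\section{Introduction}

A transformer verifier repeatedly needs a lower bound on a softmax-weighted average of values. Rezazadeh and Gholami Davoodi~\cite{vertex} showed that, for fixed coefficients $c\in\R^K$ and a score box $\calB=\prod_j[\ell_j,u_j]$, the number
\[
L_{\rm box}(c,\ell,u)=\min_{s\in\calB}c^\top\softmax(s)
\]
is attained at one of $K+1$ threshold vertices and can be found in $O(K\log K)$ time. They proposed correlated scores and joint score--value optimization as the next problems. Ataei~\cite{ataei1} has since solved the joint problem for a fixed query and independently varying tokens.

Both solvers rely on the feasible set being a product over tokens. An $\ell_2$ ball around an image or a sequence is not a product. Enclosing it in one gives every token the entire radius, which can overstate the change in the output by a factor of order $\sqrt K$. On the ball itself the problem is nonconvex, and there are no vertices to enumerate.

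The adversary can spread the budget over all tokens, or concentrate it and exploit the growth of the exponential. We show that an optimal attack combines these in a rigid way. All tokens but at most one follow a common rule with one scalar parameter. We call the exception a \emph{spike}. The choice of the spike, or of none, gives $K+1$ curves.

\begin{table}[h]
\centering\small
\caption{Exact solvers for one attention row. $\widetilde O$ hides factors polynomial in $\log(K/\epsilon)$ and the score magnitude. Here $\theta$ is the score--value angle and $\theta_0=\arcsin(1/3)$.}
\begin{tabular}{llll}
\toprule
Result & Uncertainty & Values & Cost\\
\midrule
\cite{vertex} & independent intervals & fixed & $O(K\log K)$\\
\cite{ataei1} & independent ellipsoids & coupled & $\widetilde O(K)$\\
\midrule
Theorem~\ref{thm:solver}(i) & box plus shared $\ell_p$ ball & fixed & $\widetilde O(K)$\\
Theorem~\ref{thm:solver}(ii) & shared $\ell_2$ ball & coupled, $\theta\in[\theta_1,\theta_2]\subset(\theta_0,\pi)$ & $\widetilde O(K)$\\
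Theorem~\ref{thm:solver}(iii) & shared $\ell_2$ ball & coupled, $\theta\ge\theta_1>0$ & polynomial\\
Theorem~\ref{thm:hard} & shared $\ell_2$ ball & coupled, $\theta=0$ & NP-hard\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We extend the threshold theorem of~\cite{vertex} to a box plus a weighted $\ell_p$ ball, keeping near-linear dependence on $K$.
\item We solve the joint score--value problem on a Euclidean ball. This gives the true worst case of a fixed-query head at any radius.
\item We prove that the joint problem is NP-hard when score and value directions coincide, so some condition on the angle is needed.
\end{itemize}

\paragraph{Positioning.}
The closest results are the product-set solvers~\cite{vertex,ataei1} and an exact test for the case in which a limited number of scores may change~\cite{mil}. Ataei's moment relaxation~\cite{ataei2} accepts a shared ball and much more general networks, but leaves a gap of second order in the radius. The hardness results of~\cite{ataei1} use a varying query, whereas ours holds with the query fixed. Appendix~\ref{app:related} credits the classical tools that we use.

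\section{Problem Setup}

Let $r_1,\dots,r_K\ge0$ be radii. A token with $r_j=0$ has zero displacement and is omitted from the budget. The first problem has fixed coefficients and a fixed exponent $1<p<\infty$:
\begin{equation}
L_p=\min\Big\{c^\top\softmax(s+\alpha):\ s\in\calB,\ \sum_j|\alpha_j/r_j|^p\le1\Big\}.
\tag{A}\label{A}
\end{equation}
The case $r=0$ is the problem of~\cite{vertex}. In the second problem the values move too. Given $\bar s,c,a\in\R^K$ and $b\in[0,\infty)^K$, let
\begin{equation}
L_{\rm cpl}=\min\Big\{\sum_j\softmax(\bar s+\alpha)_j\,(c_j+a_j\alpha_j+b_j\beta_j):\
\sum_j\frac{\alpha_j^2+\beta_j^2}{r_j^2}\le1\Big\}.
\tag{B}\label{B}
\end{equation}
We set $p=2$ in \eqref{B}, and write $L$ for the optimum of either problem.

As in~\cite{vertex,ataei1}, costs are counted in real arithmetic. A field operation, a comparison, an exponential, a logarithm, or finding the roots of a cubic costs one unit. Let $M\ge1$ satisfy $|\ell_j|,|u_j|,|\bar s_j|,r_j\le M$ and $|c_j|,|a_j|,b_j\le e^M$. For $0<\epsilon\le1$ put
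\[
\Lambda=M+\log(2K/\epsilon).
\]
To \emph{solve} a problem is to return $\widehat L$ with $L-\epsilon\le\widehat L\le L$. We call a solver exact when its cost is polynomial in $\log(1/\epsilon)$.

\section{Exact Shared-Budget Softmax Optimization}

Following Dinkelbach~\cite{dinkelbach}, fix a level $\rho$ and clear the softmax denominator. If token $j$ has perturbed score $s_j$ and value $v_j$, put
\[
H_\rho=\sum_jh_j,\qquad h_j=e^{s_j}(v_j-\rho).
\]
Then $L\le\rho$ if and only if $\min H_\rho\le0$. At $\rho=L$, the minimizers of $H_\rho$ are those of the original problem.

In \eqref{A}, whatever $\alpha$ is, an optimal box point has $\bar s_j=u_j$ if $c_j<\rho$ and $\bar s_j=\ell_j$ otherwise. This is a threshold vertex of~\cite{vertex}. We fix it, so that $h_j=w_je^{\alpha_j}$ with $w_j=(c_j-\rho)e^{\bar s_j}$. A token is \emph{active} if $r_j>0$ and, in \eqref{A}, also $w_j\ne0$. Holding the other displacements at zero does not change the minimum. We call what remains the \emph{level problem}.

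Let $e^\mu$ be the Lagrange multiplier of the budget. Describe an active token by $y=e^z$, where $y=|\alpha_j|$ in \eqref{A} and $y=-\beta_j$ in \eqref{B}. In \eqref{B}, assume for now that $b_j>0$, and put
\[
\kappa_j=a_j/b_j,\qquad \nu_j=\kappa_j+(c_j-\rho)/b_j .
\]
In \eqref{A}, put $\sigma_j=-\operatorname{sgn}w_j$. Stationarity gives
\begin{equation}
\alpha_j=\mu-n_j+(p-1)z_j,
\label{eq:alpha}
\end{equation}
and gives $\mu=m_j(z_j)$ wherever $m_j$ is defined. Here
\begin{align}
m_j(z)&=n_j+\sigma_jy-(p-1)z, & n_j&=\log(|w_j|r_j^p) &&\text{in \eqref{A}},\label{eq:mA}\\
m_j(z)&=n_j+\frac{y(y-\nu_j)}{1+\kappa_jy}-z, & n_j&=\bar s_j+\log(b_jr_j^2)&&\text{in \eqref{B}}.\label{eq:mB}
\end{align}
A \emph{branch} is the inverse of $m_j$ on a maximal interval of monotonicity. Each token has $O(1)$ branches. The \emph{principal} branch belongs to the interval that extends to $z=-\infty$, on which $m_j$ decreases. An active token that is not on its principal branch is a \emph{spike}. All proofs are in Appendix~\ref{app:proofs}.

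\begin{theorem}[Spike structure]\label{thm:structure}
Consider a minimizer of a level problem with at least one active token. In \eqref{B}, assume $b_j>0$ for the active tokens.
\begin{enumerate}
\item[(i)] In \eqref{A}, and in \eqref{B} when all $\kappa_j\le2\sqrt2$, there is at most one spike. The minimizer is determined by $\mu$ and the index of the spike, so it lies on one of at most $K+1$ curves parametrized by $\mu$.
\item[(ii)] In \eqref{B}, if all $\kappa_j\le\bar\kappa$ with $\bar\kappa\ge3$, there are at most $N(\bar\kappa)=O(\bar\kappa^4\log^2\bar\kappa)$ spikes. This bound does not depend on $K$ or on the other data.
\end{enumerate}
\end{theorem}

In (i), each spike contributes a direction of negative curvature, and one budget constraint can block only one such direction. The constant $2\sqrt2$ enters as the minimum of $2y+1/y$. In (ii), spikes can be locally stable and the argument is global. If there were many spikes, moving part of their budget to one of them would incur a linear loss and produce a superpolynomial gain.

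\begin{theorem}[Exact solver]\label{thm:solver}
\leavevmode
\begin{enumerate}
\item[(i)] For every fixed $1<p<\infty$, problem \eqref{A} can be solved in $K\Lambda^{O(1)}$ operations.
\item[(ii)] Fix $k_0>0$ and $0\le\kappa_0<2\sqrt2$. If $-k_0b_j\le a_j\le\kappa_0b_j$ for all $j$, problem \eqref{B} can be solved in $K\Lambda^{O(1)}$ operations.
\item[(iii)] If $a_j\le2\sqrt2\,b_j$ for all $j$, then $K^2\Lambda^{O(1)}$ operations suffice for \eqref{B}. If $a_j\le\bar\kappa b_j$ for a fixed $\bar\kappa\ge3$, then $K^{N(\bar\kappa)+1}\Lambda^{O(1)}$ suffice.
\end{enumerate}
\end{theorem}

The budget need not be monotone along a curve, so the search must be global. We replace the branches by piecewise polynomials. In (i) and (ii), all principal branches can share one partition with $O(\Lambda)$ pieces. Their sum is computed once, and each candidate spike changes only one term.

\begin{algorithm}[h]
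\caption{Spike-Softmax test at level $\rho$, for the one-spike case}
\begin{algorithmic}[1]
\STATE Approximate each token's budget and term $h_j$, on each branch, by piecewise polynomials in $\mu$
\STATE Add up the approximations of the principal branches
\FOR{each choice of one spike or no spike}
\STATE Replace that token's principal branch by each of its other branches in turn
\STATE \textbf{accept} if some $\mu$ gives budget $\le1$ and $H_\rho\le0$, up to the approximation error
\ENDFOR
\STATE \textbf{reject}, which certifies $L>\rho$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Hardness for aligned scores and values]\label{thm:hard}
For rational data and $\epsilon$ written in binary, solving \eqref{B} is NP-hard. This holds even when all $a_j=1$, all $b_j=0$, all radii are equal, and $M=O(K)$.
\end{theorem}

\section{Shared-Budget Attention Bounds}

Consider a head with a fixed query, such as attention pooling or an unperturbed class token, and read its output along one direction. If token $j$ is displaced by $\delta_j$, its score is $\bar s_j+g_j^\top\delta_j$ and its value is $c_j+\tilde g_j^\top\delta_j$. For the perturbed tokens, assume $g_j,\tilde g_j\neq0$ and let $\theta_j\in[0,\pi]$ be the angle between them.

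\begin{corollary}[Exact $\ell_2$ certificate]\label{cor:head}
The minimum output over $\sum_j\|\delta_j\|_2^2\le R^2$ equals $L_{\rm cpl}$ with
\[
r_j=R\|g_j\|_2,\qquad (a_j,b_j)=\frac{\|\tilde g_j\|_2}{\|g_j\|_2}(\cos\theta_j,\sin\theta_j).
\]
Given these numbers, it can be computed to accuracy $\epsilon$ in $K\Lambda^{O(1)}$ operations if the angles lie in a fixed closed subinterval of $(\arcsin\frac13,\pi)$. It can be computed in $(K\Lambda)^{O(1)}$ operations if they are bounded below by a fixed positive constant.
\end{corollary}

If the query varies or the scores are nonlinear, the box in \eqref{A} can hold the remainder.

\begin{proposition}[Soundness and dominance]\label{prop:sound}
Suppose that $s_j(\delta)-g_j^\top\delta_j\in[\ell_j,u_j]$ and $v_j(\delta)\ge c_j$ whenever $\sum_j\|\delta_j\|_p^p\le R^p$. Put $r_j=R\|g_j\|_{p/(p-1)}$. Then, for all such $\delta$,
\[
L_{\rm box}(c,\ell-r,u+r)\le L_p\le v(\delta)^\top\softmax(s(\delta)).
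\]
\end{proposition}

\section{Comparison with the Box Bound}

The advantage of keeping the budget can grow with the sequence length. Let $K$ be even, $\ell=u=0$, and all radii equal to $r>0$. Let half of the coefficients be $1$ and half be $-1$, so the unperturbed output is $0$. The smallest product set containing the ball is $[-r,r]^K$, and the minimum there is $-\tanh r$. On the ball, H\"older's inequality gives
\[
|c^\top\softmax(\alpha)|\le\frac{\sum_j|e^{\alpha_j}-1|}{Ke^{-r}}
\le\frac{e^{2r}\|\alpha\|_1}{K}\le re^{2r}K^{-1/p}.
\]
For fixed $r$, every method that first encloses the ball in a product set therefore overstates the loss by a factor $\Omega(K^{1/p})$, even if it solves the product problem exactly.

\section{Limitations}

The results are theoretical, and we report no experiments. The operation counts are in real arithmetic and come without a floating-point analysis. Unlike the finite formula for boxes, our solver has a cost that depends on the accuracy and the score magnitude. We have not optimized the power of $\Lambda$ or the bound $N(\bar\kappa)$. Theorem~\ref{thm:hard} concerns exponentially small error and does not exclude a cost polynomial in $1/\epsilon$. Exactness holds for one row and an unclipped ball. For clipped inputs, or for a sum of rows bounded separately, the bounds remain sound but need not be attained.

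\section{Conclusion}

Exact softmax optimization does not require independent tokens. Under a shared $\ell_p$ budget, $K+1$ curves play the role of the $K+1$ threshold vertices, and they can be searched in near-linear time. For Euclidean budgets the method also handles values that move with the scores. It takes polynomial time whenever the score--value angle is bounded away from zero, while the aligned case is NP-hard.

\appendix

\section{Extended Related Work}\label{app:related}

Convex softmax bounds~\cite{wei} and polynomial-zonotope propagation~\cite{cpz} apply to whole networks and produce enclosures. After exponentiation, the box problem is the interval-weighted average of fuzzy arithmetic, for which linear-time algorithms are known~\cite{liou}.

Besides Dinkelbach's reduction, we use three familiar ideas. In allocation under one budget, second-order conditions allow at most one activity to have increasing returns; see, for example,~\cite{ginsberg}. Following stationary points as functions of a multiplier is standard for trust-region problems~\cite{martinez}. Taylor approximation on intervals that shrink geometrically toward singularities is standard for algebraic functions~\cite{yomdin}. Our contributions are the analysis of the softmax branches, the bound on stable spikes, the shared partition, and the hardness construction.

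\section{Proof Details}\label{app:proofs}

We drop the index $j$ when discussing a single token.

\subsection{Proof of Theorem~\ref{thm:structure}}

\begin{proof}
\emph{Step 1: at most one block has negative curvature.}
Let $t_j$ be the budget used by token $j$. The gradient of $H_\rho$ never vanishes. A minimizer therefore has $\sum_jt_j=1$ and is stationary for $\sum_j(h_j+\lambda t_j/p)$, for some $\lambda=e^\mu>0$. In \eqref{A}, stationarity reads
\[
we^\alpha+\lambda r^{-p}\operatorname{sgn}(\alpha)|\alpha|^{p-1}=0,
\]
so every active $\alpha_j$ is nonzero. In both problems, the Lagrangian is thus smooth near the minimizer. Its Hessian is block diagonal, and it is positive semidefinite on the tangent hyperplane of the constraint. Two blocks with negative eigenvalues would span a negative definite plane, which meets that hyperplane nontrivially. So at most one block has a negative eigenvalue.

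\emph{Step 2: problem \eqref{A}.}
Stationarity gives $\alpha=\sigma e^z$ and $\mu=m(z)$ with $m$ as in \eqref{eq:mA}, hence also \eqref{eq:alpha}. The Hessian entry is $-\lambda r^{-p}|\alpha|^{p-2}m'(z)$. If $\sigma=-1$, then $m$ decreases everywhere. If $\sigma=1$, it decreases up to $z=\log(p-1)$ and has $m'>0$ afterwards. A spike therefore has a negative entry, and its position is determined by $\mu$. This proves (i) for \eqref{A}.

\emph{Step 3: identities for problem \eqref{B}.}
Here $h=be^{\bar s+\alpha}(\nu-\kappa+\kappa\alpha+\beta)$. With $y=-\beta$, stationarity in $\beta$ and in $\alpha$ gives
\begin{equation}
be^{\bar s+\alpha}=\lambda y/r^2,\qquad \alpha(1+\kappa y)=y(y-\nu).
\label{eq:kkt}
\end{equation}
So $y>0$, equation \eqref{eq:alpha} holds, and $\mu=m(z)$ unless $1+\kappa y=0$. That exception forces $y=\nu$, and hence $1+\kappa\nu=0$. By \eqref{eq:kkt}, the token's term and its Hessian block are
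\begin{equation}
h=-\frac{\lambda}{r^2}(\alpha+\kappa y),\qquad
\frac{\lambda}{r^2}\begin{pmatrix}1+\kappa y-\alpha&y\\y&1\end{pmatrix}.
\label{eq:hess}
\end{equation}
The block has a negative eigenvalue exactly when $D=1+\kappa y-\alpha-y^2$ is negative. Define
\[
P(y)=1+(\nu+2\kappa)y+(\kappa^2-2)y^2-\kappa y^3,\qquad
q(y)=\kappa y^2+(2-\kappa^2)y-2\kappa-1/y .
\]
Then $P=y(\nu-q)$. For $1+\kappa y\ne0$, direct calculation gives
\begin{equation}
m'(z)=-\frac{P(y)}{(1+\kappa y)^2},\qquad
D=\frac{P(y)}{1+\kappa y},\qquad
yq'(y)=(1+\kappa y)\Big(2y+\frac1y-\kappa\Big).
\label{eq:id}
\end{equation}

\emph{Step 4: a reflection inequality.}
Suppose $\kappa=-k<0$ and $\alpha=-x<0$, and put $\xi=ky$. With $\beta$ fixed, $h$ is a positive multiple of $e^\alpha(A-k\alpha)$, where \eqref{eq:kkt} gives $A=\nu+k-y=k(1+x(1-\xi)/\xi)$. Replacing $\alpha$ by $-\alpha$ preserves the budget. Minimality then gives $e^{-x}(A+kx)\le e^x(A-kx)$, that is,
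\begin{equation}
\frac{1-\xi}{\xi}\ge\coth x-\frac1x>0.
\label{eq:reflect}
\end{equation}

\emph{Step 5: the case $\kappa\le2\sqrt2$.}
We claim that every spike has $D<0$. By \eqref{eq:id}, $q$ is strictly increasing on the interval $\{y>0:1+\kappa y>0\}$. There $P$ is first positive and then, possibly, negative. A spike in this interval has $P<0$, so $D<0$. If instead $1+\kappa y\le0$, then $\kappa<0$ and $\xi\ge1$. Now \eqref{eq:reflect} forces $\alpha\ge0$, and again $D<0$. By Step~1 there is at most one spike.

To see that $\mu$ determines its position, put $f(z)=\alpha(1+\kappa y)+\nu y-y^2$ with $\alpha=z+\mu-n$ and $y=e^z$. Stationary positions are roots of $f$, and $f'=D$ at a root. Moreover $(e^{-z}f')'=\kappa-2y-1/y\le0$. So $\{f'<0\}$ is an interval and contains at most one root. This proves (i).

\emph{Step 6: locating stable spikes.}
Let $J$ be the set of spikes with $D\ge0$. By Step~1, at most one spike lies outside $J$. A token in $J$ has $\kappa>2\sqrt2$ by Step~5. It has $P(y)\ge0$, and $P$ is negative somewhere in $(0,y)$ because the token is not principal. Since $P(0)=1$ and $P(+\infty)=-\infty$, the cubic has positive roots $y_1<y_2\le y\le y_3$. Vieta's formulas give
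\[
y_1+y_2+y_3<\kappa,\qquad y_1y_2y_3=1/\kappa,\qquad
-\nu=2\kappa+\kappa(y_1y_2+y_1y_3+y_2y_3).
\]
Hence $y<\kappa$, $\kappa y^2\ge1/\kappa$ and $0<-\nu\le2\kappa+\kappa^3/3$. With \eqref{eq:kkt} and \eqref{eq:hess}, we obtain
\begin{equation}
1/\kappa\le y\le\kappa,\qquad 0<\alpha\le(y-\nu)/\kappa\le\kappa^2,\qquad h\le-\lambda/r^2.
\label{eq:stable}
\end{equation}

\emph{Step 7: an exchange of budget.}
Assume $J\neq\emptyset$, choose $i\in J$ with the largest radius, and put
\[
Y=r_i^2\sum_{j\in J\setminus\{i\}}y_j^2/r_j^2\ \ge\ (|J|-1)/\bar\kappa^2 .
\]
Define $t\ge0$ by $Y=6\bar\kappa^2t^2$, and suppose $t\ge1$. Set $\beta_j=0$ for all $j\in J\setminus\{i\}$. This frees budget $Y/r_i^2$, and by \eqref{eq:kkt} it raises $H_\rho$ by $\lambda Y/r_i^2$. Now move token $i$ by $t(1,-\kappa_i)$. By \eqref{eq:stable}, its squared displacement grows by
\[
2t(\alpha_i+\kappa_iy_i)+t^2(1+\kappa_i^2)\le6\bar\kappa^2t^2=Y,
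\]
so the new point is feasible. The value of token $i$ is unchanged, and $h_i$ is multiplied by $e^t$. This lowers $H_\rho$ by at least $\lambda(e^t-1)/r_i^2$. Minimality therefore gives $e^t-1\le6\bar\kappa^2t^2$. So $t=O(\log\bar\kappa)$, which also holds if $t<1$. Finally $|J|-1\le6\bar\kappa^4t^2$, which proves (ii).
\end{proof}

\subsection{Two approximation lemmas}

Below, implied constants may depend on $p$, $k_0$, $\kappa_0$ and $\bar\kappa$. The derivative $m'$ is a rational function of $y=e^z$, with at most five zeros and poles counted with multiplicity. They lie among the \emph{singular points} $\zeta\in\mathbb C$, which are the root of $\sigma y-(p-1)$ in \eqref{A} and the roots of $P(y)(1+\kappa y)$ in \eqref{B}. None of them is $0$. For real $z$ put
\[
d(z)=\min\big\{1,\ \min_\zeta|e^z-\zeta|/e^z\big\}.
\]

\begin{lemma}[Local inversion]\label{lem:inverse}
Let $0<\delta<1/2$ and $Z\ge1$.
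\begin{enumerate}
\item[(a)] If $d(z_0)>0$, the branch through $z_0$ is within $\delta$ of its Taylor polynomial of degree $O(\log(1/\delta))$ on $|\mu-m(z_0)|\le d(z_0)|m'(z_0)|/1000$.
\item[(b)] The part of any branch with $|z|\le Z$ is within $\delta$ of a piecewise polynomial of that degree with $O(Z+\log(1/\delta))$ pieces.
\end{enumerate}
These approximations can be computed in $(Z+\log(1/\delta))^{O(1)}$ operations.
\end{lemma}

\begin{proof}
(a) Put $d=d(z_0)$ and $\varrho=d/400$. The quotient $m''/m'$ is a sum of at most five terms $\pm y/(y-\zeta)$. On the complex disk $|z-z_0|\le\varrho$ each has modulus at most $4/d$, so $|m'(z)/m'(z_0)-1|\le1/10$ there. If $|\mu-m(z_0)|\le0.9\varrho|m'(z_0)|$, the map $z\mapsto z-(m(z)-\mu)/m'(z_0)$ is a contraction of that disk. Its fixed point is a holomorphic inverse of $m$ that stays within $\varrho$ of $z_0$. By Cauchy's estimate, the Taylor error of degree $n$ is at most $2^{-n}$ on the $\mu$-disk of half the radius, which contains the stated interval. The coefficients are obtained by reversion of power series.

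(b) We have $d(z)\ge\frac12\min\{1,\min_\zeta|z-\log|\zeta||\}$. Where $z$ is within $\delta$ of one of the at most four points $\log|\zeta|$, approximate the branch by that constant. Cover the rest by $O(Z+\log(1/\delta))$ intervals, each within distance $d(z_0)/1200$ of its center $z_0$, using lengths that shrink geometrically toward those points. The image of each interval lies in the range of (a).
\end{proof}

\begin{lemma}[Regularity of principal branches]\label{lem:regular}
Assume the hypotheses of Theorem~\ref{thm:solver}(i) or (ii), with $b>0$ in (ii). For each active token one can compute $z_1\le\infty$ with the following properties. The interval $(-\infty,z_1)$ belongs to the principal branch. If the token is principal at a minimizer, its coordinate is at most $z_1$. For all $z<z_1$,
\begin{equation}
|m'(z)|\gtrsim\min\{1,z_1-z\},\qquad d(z)|m'(z)|\gtrsim\min\{1,m(z)-m(z_1)\}.
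\label{eq:regular}
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{B} with $\kappa=-k<0$, put $\xi=ky$ and $\Gamma=(k\nu-1)/k^2$. Then
\begin{equation}
-\alpha=\frac{\xi}{k^2}+\frac{\Gamma\xi}{1-\xi},\qquad
-m'=1+\frac{\xi}{k^2}+\frac{\Gamma\xi}{(1-\xi)^2}.
\label{eq:negative}
\end{equation}

\emph{Step 1: branches without a turning point.}
In \eqref{A} with $\sigma=-1$, take $z_1=\infty$. Then $|m'|\ge p-1$ and $d=1$.

In \eqref{B} with $\kappa<0$ and $\Gamma\ge0$, the principal interval is $0<\xi<1$. On it $|m'|\ge1$ and $-\alpha\ge\xi/k_0^2$. If $\xi\ge1/2$ at a minimizer, the middle term of \eqref{eq:reflect} is bounded below by a positive constant. Hence $\xi\le\xi_0$ for a constant $\xi_0<1$, and we take $z_1=\log(\xi_0/k)$. For $\xi\le\xi_0$ and complex $\xi'$ with $|\xi'-\xi|\le\xi(1-\xi_0)/10$, the last two terms of $-m'$ in \eqref{eq:negative} are finite and have nonnegative real part. So this disk contains no singular point, and $d\gtrsim1$.

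\emph{Step 2: a sufficient condition.}
In the other cases the principal interval ends at a zero $z_1$ of $m'$. Put $x=z_1-z$. It suffices to show that
\begin{equation}
|m'(z)|\gtrsim\min\{1,x\},\qquad d(z)\gtrsim\min\{1,x\},\qquad
\max_{[z,z_1]}|m'|\lesssim|m'(z)|\ \text{ if }x\le1.
\label{eq:three}
\end{equation}
Indeed, \eqref{eq:regular} is then immediate for $x\ge1$. For $x\le1$ we get $m(z)-m(z_1)\lesssim x|m'(z)|\lesssim d(z)|m'(z)|$.

\emph{Step 3: checking \eqref{eq:three}.}
In \eqref{A} with $\sigma=1$, we have $|m'|=(p-1)(1-e^{-x})$ and $d=\min\{1,e^x-1\}$, which gives all three bounds.

In \eqref{B} with $\kappa<0$ and $\Gamma<0$, the function $-m'/\xi=1/\xi+1/k^2+\Gamma/(1-\xi)^2$ is a sum of nonincreasing terms on $(0,1)$ and vanishes at $\xi_1=ke^{z_1}$. This gives the third bound, and also $|m'|\ge\xi(1/\xi-1/\xi_1)=1-e^{-x}$. The cubic $P=(1+\xi/k^2)(1-\xi)^2+\Gamma\xi$ is positive at $0$, negative at $1$, and has a positive leading coefficient. Apart from $\xi_1$, it has one negative root and one root above $1$. So $d=\min\{1,e^x-1\}$.

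In \eqref{B} with $0\le\kappa\le\kappa_0$, put $\tau=1-\kappa_0/(2\sqrt2)$, so that $2y+1/y-\kappa\ge\tau(2y+1/y)$. By \eqref{eq:id},
\[
|m'(z)|=\frac{y}{(1+\kappa y)^2}\int_z^{z_1}(1+\kappa e^t)(2e^t+e^{-t}-\kappa)\,dt
\ \ge\ \tau\min\{1,x\}\,\frac{2y^2+1/e}{1+3y}.
\]
This gives the first bound. When $z$ increases by at most $1$, the integral decreases and the prefactor grows by a factor of at most $e$, which gives the third. On the strip $|\operatorname{Im}t|\le\tau/4$, the two factors of the integrand have arguments of modulus at most $1/4$ and $\arcsin(1/4)$. So the derivative of $q(e^t)$ has positive real part, and integration along segments shows that $q(e^t)$ is injective on the strip. Thus $e^{z_1}$ is the only singular point in the sector $|\arg y|\le\tau/4$. This gives the second bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:solver}}

We use one standard fact~\cite[Chapter~10]{bpr}. Whether a bounded number of univariate polynomial inequalities of degree at most $n$ have a common real solution can be decided with $n^{O(1)}$ arithmetic operations and comparisons.

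\begin{proof}
\emph{Step 1: preprocessing.}
In \eqref{B}, raise every $b_j$ to at least $\epsilon/(8M)$. This preserves the hypotheses and changes $L$ by at most $\epsilon/8$. In both problems, replace every radius below $e^{-C\Lambda}$ by zero. For a large constant $C$ this also changes $L$ by at most $\epsilon/8$, because the objective is $e^{O(M)}$-Lipschitz in the maximum norm. It suffices to solve the modified problem to accuracy $\epsilon/2$ and subtract $\epsilon/4$. We may therefore assume that all $b_j$ and all nonzero $r_j$ are at least $e^{-O(\Lambda)}$.

\emph{Step 2: reduction to level tests.}
We will build a test that accepts if $L\le\rho$, and accepts only if $L\le\rho+\epsilon/6$. Start with an interval of length $e^{O(M)}$ containing $L$. While its length exceeds $\epsilon$, test a level in its middle third. Each test shortens the interval by a factor of at least $6/5$. After $O(\Lambda)$ tests, return the left endpoint.

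There are at most $K$ exceptional levels: the numbers $c_j$ in \eqref{A}, and the solutions of $1+\kappa_j\nu_j=0$ in \eqref{B}. Choose each $\rho$ at distance at least $\epsilon/(6K+6)$ from them. Then $|n_j|=O(\Lambda)$, and $\mu=m_j(z_j)$ holds for every active token at a minimizer. If no token is active, the test evaluates $H_\rho$ directly.

\emph{Step 3: bounded parameters.}
Multiply the stationarity equations by the displacements and add them. Since the budget is tight, this gives $\lambda\le e^{O(\Lambda)}$. The equation of one active token, with $y_j\le r_j\le M$, gives $\lambda\ge e^{-O(\Lambda)}$. Now \eqref{eq:alpha} and $|\alpha_j|\le M$ yield a bound $Z=O(\Lambda)$ such that $|\mu|\le Z$ and $|z_j|\le Z$ at every minimizer. Restrict all branches to this range.

\emph{Step 4: the test.}
By \eqref{eq:alpha}, on a branch both $t_j$ and $h_j$ are sums of $O(1)$ terms of the following form: a polynomial in $(z,\mu)$ of degree at most two with coefficients of size $e^{O(\Lambda)}$, times the exponential of a linear form with bounded coefficients. Let $\eta=e^{-C'\Lambda}$ for a large constant $C'$. Apply Lemma~\ref{lem:inverse}(b) with $\delta=\eta e^{-O(\Lambda)}$, and truncate the exponential series at degree $O(\Lambda)$. This gives piecewise polynomials $\tilde t_j(\mu)$ and $\tilde h_j(\mu)$ with error at most $\eta$, degree $O(\Lambda^2)$, and $O(\Lambda)$ pieces. Inactive tokens contribute constants.

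Let $N$ be the bound on the number of spikes in Theorem~\ref{thm:structure}. A \emph{candidate} assigns a branch to each active token, with at most $N$ of them nonprincipal. Accept if, for some candidate and some $\mu$ in the common domain of its branches,
\begin{equation}
\sum_j\tilde t_j(\mu)\le1+K\eta,\qquad \sum_j\tilde h_j(\mu)\le K\eta.
\label{eq:test}
\end{equation}
If $L\le\rho$, a minimizer of $H_\rho$ satisfies \eqref{eq:test}. Conversely, suppose \eqref{eq:test} holds. The true branches at $\mu$ give a point with budget at most $1+2K\eta$ and with $H_\rho\le2K\eta$. Scaling it into the ball changes $H_\rho$ by at most $\eta e^{O(\Lambda)}$. The softmax denominator is at least $e^{-2M}$. So $L\le\rho+\eta e^{O(\Lambda)}$, with an implied constant that does not depend on $C'$. For large $C'$ this is at most $\rho+\epsilon/6$.

For one candidate, sweep through the $O(K\Lambda)$ breakpoints, update the two sums, and decide \eqref{eq:test} on each piece. This costs $K\Lambda^{O(1)}$ operations. There are $O(K^N)$ candidates, which proves (iii).

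\emph{Step 5: a shared partition.}
In cases (i) and (ii) we have $N=1$. Restrict each principal branch further to $z\le z_1$, as Lemma~\ref{lem:regular} permits. Its domain is then a closed interval $I_j$ of multipliers. If some $I_j$ is empty, token $j$ must be the spike, and only $O(1)$ candidates remain. Otherwise choose a token with the largest left endpoint and a token with the smallest right endpoint. Treat the $O(1)$ candidates in which one of these two is the spike as in Step~4. Every other candidate has $\mu\in I=\bigcap_jI_j$. If $I$ is empty we are done, so let $I=[\mu^-,\mu^+]$.

For a small constant $c_0>0$, partition $I$ into a first interval $[\mu^-,\mu^-+c_0\delta^2]$, followed by successive intervals
\[
[\mu,\ \mu+c_0\min\{1,\mu-\mu^-\}],
\]
all cut off at $\mu^+$. There are $O(Z+\log(1/\delta))=O(\Lambda)$ of them. We claim that on each interval, every principal branch is within $\delta$ of a single polynomial of degree $O(\Lambda)$.

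Fix an interval and a token, and bisect in $z$ for $O(\Lambda)$ steps. Either we confine the preimage of the interval to a set of diameter $\delta$, in which case a constant suffices, or we find $z_0$ with $m(z_0)$ in the interval. On the first interval, the first bound in \eqref{eq:regular} shows that the preimage has length at most $\delta$, so the constant $z_0$ suffices. On a later interval, use $m(z_1)\le\mu^-$ and the second bound in \eqref{eq:regular}. They show that Lemma~\ref{lem:inverse}(a) at $z_0$ covers the whole interval. This proves the claim.

Form $\tilde t_j$ and $\tilde h_j$ from these polynomials, and add them over all tokens once, at cost $K\Lambda^{O(1)}$. For a candidate with spike $i$, subtract the principal terms of $i$ and add those of the chosen branch. The result has $O(\Lambda)$ pieces, so \eqref{eq:test} is decided in $\Lambda^{O(1)}$ operations. There are $O(K)$ candidates, which proves (i) and (ii).
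\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from \textsc{Partition}, which is NP-complete~\cite{gj}: given positive integers, decide whether some signed sum of them is zero.

\begin{proof}
\emph{Step 1: a family of double wells.}
For $\omega>0$ we seek
\[
\chi(x)=e^x(A+Bx)+x^2+2\gamma x+E
\]
with double zeros at $\pm\omega$. Requiring $\chi'-\chi$ to vanish at both points, and $e^{-x}\chi$ to take equal values there, gives
\[
B\sinh\omega=2(\gamma-1)\omega,\qquad
B\cosh\omega=\omega^2+E-2\gamma,\qquad
B\omega=(\omega^2+E)\sinh\omega-2\gamma\omega\cosh\omega .
\]
These equations hold for
\[
\gamma=\frac{\omega(\sinh\omega\cosh\omega-\omega)}{\sinh^2\omega-\omega^2},
\]
with $B$ and $E$ determined by the first two. Choose $A$ so that the common value of $e^{-x}\chi$ is zero. Since $\omega\cosh\omega>\sinh\omega$, we have $\gamma>1$, $B>0$ and $\omega^2+E>0$.

The third derivative of $\chi$ has one simple zero, so $\chi$ has at most four zeros counted with multiplicity. Hence $\pm\omega$ are its only zeros, both are exactly double, and $\chi>0$ elsewhere. It also grows at least quadratically at infinity. Therefore
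\begin{equation}
\chi(x)\gtrsim\operatorname{dist}(x,\{\pm\omega\})^2,
\label{eq:well}
\end{equation}
uniformly for $\omega$ in a compact subinterval of $(0,\infty)$.

The function $G(\omega)=\omega\gamma(\omega)$ is analytic, positive and unbounded. Fix a compact interval on which $G'\neq0$. Fix rationals $0<G_1\le G_0$ such that its image contains $[G_0,G_0+G_1]$.

\emph{Step 2: encoding the numbers.}
Given $n$ integers with sum $S$, append $n$ zeros and call the resulting list $\pi_1,\dots,\pi_{2n}$. Choose $\omega_j$ in the fixed interval with $G(\omega_j)=G_0+G_1\pi_j/S$. On a yes-instance some signed sum $\sum_j\pm G(\omega_j)$ vanishes, because the zeros can be used to balance the signs. On a no-instance every signed sum has modulus at least $G_1/S$. This is clear for balanced signs, and unbalanced signs give modulus at least $2G_0-G_1$.

\emph{Step 3: the tokens.}
For $1\le j\le2n$ put $\bar s_j=\log B_j-\gamma_j$ and $c_j=A_j/B_j-\gamma_j$. Add one more token, with
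\[
\Theta=\sum_{j\ge1}(\omega_j^2+E_j),\qquad \alpha_*=-\frac{\Theta+1}2,\qquad
\bar s_0=-\alpha_*,\qquad c_0=\Theta-\alpha_* .
\]
Give all $K=2n+1$ tokens $a_j=1$, $b_j=0$ and the same radius $R$, where
\[
R^2=\alpha_*^2+\sum_{j\ge1}(\gamma_j^2+\omega_j^2).
\]
All data have modulus $O(K)$. The variables $\beta_j$ do not affect the objective, so we set them to zero. The numerator of \eqref{B} is then $H_0=\sum_jh_j(\alpha_j)$, with $h_j(x)=e^{\bar s_j+x}(c_j+x)$.

Define $\psi_j(x)=h_j(x)+x^2+E_j-\gamma_j^2=\chi_j(x-\gamma_j)$ for $j\ge1$, and $\psi_0(x)=h_0(x)+x^2-\Theta-\alpha_*^2$. We have $\psi_0(\alpha_*)=\psi_0'(\alpha_*)=0$ and $\psi_0''\ge1$. The constants were chosen so that
\begin{equation}
H_0=\sum_{j\ge0}\psi_j(\alpha_j)+\big(R^2-\|\alpha\|_2^2\big).
\label{eq:sum}
\end{equation}
Every term on the right is nonnegative on the ball. The first sum vanishes exactly on the set $W$ of points $w$ with $w_0=\alpha_*$ and $w_j=\gamma_j\pm\omega_j$. These points satisfy $\|w\|_2\le2R$ and
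\[
\|w\|_2^2-R^2=2\sum_{j\ge1}\pm G(\omega_j).
\]

\emph{Step 4: the gap.}
On a yes-instance some $w\in W$ lies on the sphere, so $L_{\rm cpl}=0$. On a no-instance, let $\alpha$ be feasible and let $w\in W$ be nearest to it. Then
\[
2G_1/S\le\big|\|w\|_2^2-R^2\big|\le\big(R^2-\|\alpha\|_2^2\big)+3R\|\alpha-w\|_2 .
\]
One of the last two terms is at least $G_1/S$. By \eqref{eq:well} and \eqref{eq:sum}, $H_0\gtrsim(RS)^{-2}$. The softmax denominator is at most $e^{O(K)}$, so $L_{\rm cpl}\ge\Delta:=S^{-2}2^{-CK}$ for an absolute integer constant $C$.

The optimum is $K^{O(1)}$-Lipschitz in $(\bar s,c,R)$. These data can be computed to polynomially many bits in polynomial time, using bisection for the $\omega_j$. Round them to rationals so that the optimum changes by at most $\Delta/8$. Solving the rounded instance with $\epsilon=\Delta/8$ decides \textsc{Partition}.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:head} and Proposition~\ref{prop:sound}}

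\begin{proof}[Proof of Corollary~\ref{cor:head}]
For each perturbed token, let $e=g_j/\|g_j\|_2$ and write $\tilde g_j=\|\tilde g_j\|_2(e\cos\theta_j+e'\sin\theta_j)$, where $e'$ is a unit vector orthogonal to $e$. If $\sin\theta_j=0$, then $e'$ and $\beta_j$ can be omitted. Components of $\delta_j$ orthogonal to $e$ and $e'$ use budget without affecting the output, so they may be set to zero. The coordinates $\alpha_j=\|g_j\|_2\,e^\top\delta_j$ and $\beta_j=\|g_j\|_2\,e'^\top\delta_j$ turn the problem into \eqref{B}. For $0<\theta_j<\pi$ we have $a_j/b_j=\cot\theta_j$, and for $\theta_j=\pi$ we have $a_j<0=b_j$. Since $\cot(\arcsin\frac13)=2\sqrt2$, Theorem~\ref{thm:solver} gives the stated costs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sound}]
Put $\alpha_j=g_j^\top\delta_j$. H\"older's inequality gives $|\alpha_j|\le r_j\|\delta_j\|_p/R$, so $s(\delta)$ is a feasible score vector for \eqref{A}. Softmax weights are nonnegative and $v(\delta)\ge c$, which gives the second inequality. The first holds because every feasible score vector of \eqref{A} lies in $\prod_j[\ell_j-r_j,u_j+r_j]$.
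\end{proof}

\end{document}
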